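# How Many Repeated Atoms Make Query Equivalence Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

The query miner FARMER avoids θ-subsumption by restricting its bias. One restriction forbids repeating an atom with new output variables, and the authors of FARMER proposed to lift it. We determine how far this can go when the other restrictions are kept (no functions, one mode per predicate) and query length is unbounded. With one repeated atom per query, reducedness and equivalence are decidable in polynomial time for every bias. With two, they are coNP-complete and NP-complete, already for the single mode $g(+,+,-)$. More generally, for every fixed bias either both problems are fixed-parameter tractable in the number of repetitions, or both are hard with six repetitions. Unless P = NP, the numbers of repetitions at which a bias can first become intractable are exactly 2, 3, 4, 5 and 6.

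## 1 Introduction

Association rules over several tables are built from frequent queries. The WARMR algorithm of Dehaspe and De Raedt [1997] generates such queries from mode declarations, and discards those that are equivalent under θ-subsumption to an earlier one. This test is expensive. Equivalence is NP-complete [Chandra and Merlin, 1977], and deciding that a query has no redundant atom is coNP-complete [Hell and Nešetřil, 1992; Gottlob and Fermüller, 1993].

Nijssen and Kok [2001] showed that under three restrictions on the bias their algorithm FARMER needs neither test. The second restriction forbids two atoms that differ only in their output variables. It excludes natural patterns, such as a client who bought juice twice and paid in two different ways. Their paper closes by suggesting that this restriction might be lifted with a better default order of queries. A later version of FARMER changed the semantics instead, to a variant of Object Identity [Nijssen and Kok, 2003].

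We keep θ-subsumption and the other two restrictions, and allow $r$ repeated atoms in the whole query. Each repetition seems to give a substitution only one extra option, so one might expect polynomial time for every fixed $r$. This expectation is wrong. Call a case *easy* if reducedness and a normal form for equivalence are computable in polynomial time. Call it *hard* if reducedness is coNP-complete and equivalence is NP-complete. For every fixed bias we prove the following.

| Repetitions | Hard | Easy |
|---|---|---|
| $r\le 1$ | | every bias |
| $r=2$ | 3-fold biases | all other biases |
| $r=3$ | 2-fold biases | all other biases |
| fixed $r\ge 6$ | entangled biases | all other biases |

The three classes of biases are defined in Section 3 and can be recognized from the mode declarations. For a bias that is not entangled, the running time on queries of size $n$ is $2^{r^{O(1)}}n^{O(1)}$. For each $j\in\{2,\dots,6\}$ we also give a bias that is easy for $j-1$ repetitions and hard for $j$. So unless P = NP, neither the 1 nor the 6 in the table can be improved.

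The hardness proofs cited above do not give these results. Written directly in a mode language, they need a number of repetitions that grows with the instance. The known tractable cases bound other quantities: the non-determinate parts of a clause [Kietz and Lübbe, 1994], its width [Chekuri and Rajaraman, 2000], or the number of occurrences of a predicate. The last is closest to our work. Saraiya [1991] reduced subsumption to 2-SAT when no predicate occurs more than twice in the target, and we borrow this use of 2-SAT. In our queries, however, a predicate may occur arbitrarily often. A phenomenon similar in spirit is known for automata, where very little nondeterminism makes minimization hard [Björklund and Martens, 2012].

Section 2 fixes the setting, and Section 3 introduces our main tool. Section 4 contains the algorithms and the lower bounds. Section 5 gives the examples, and Section 6 lists what remains open.

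## 2 FARMER

A *bias* is a finite set of typed modes such as $b(+A,\mathit{juice},-B)$, where $+$ marks an input and $-$ an output. Nijssen and Kok call a bias *redundancy restricted* if

1. it has no function symbols;
2. it never repeats an atom with only the outputs renamed;
3. its modes for one predicate differ only in their constants.

We assume rules 1 and 3 throughout. Constants can then be absorbed into predicate names, so each predicate has one mode and all arguments are variables. In place of rule 2, some modes that have outputs are declared *repeatable*, which we write with a star. The key is a non-repeatable mode with outputs and no inputs.

A *query* is a finite set of atoms, including a key atom, that can be listed so that

- the outputs of each atom are distinct new variables;
- each input is an output of an earlier atom and has the required type.

One variable may fill several inputs, and a mode may be used any number of times. Atoms with the same mode and the same inputs are *twins*. Distinct twins are allowed only for repeatable modes. The number of *repetitions* of a query $Q$ is
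$$\rho(Q)=|Q|-(\text{number of twin classes of }Q).$$

We write $Q\succeq Q'$ if $Q\theta\subseteq Q'$ for some substitution $\theta$, and $Q\sim Q'$ if $Q\succeq Q'$ and $Q'\succeq Q$. A query is *reduced* if it is equivalent to none of its proper subsets [Plotkin, 1969]. Nijssen and Kok proved that queries with $\rho(Q)=0$ are reduced, and that FARMER never generates two equivalent ones.

A *normal form* is a function on queries that takes equal values exactly on equivalent queries. Any rule that rewrites each query into a default representative of its equivalence class is a normal form.

**Definition 2.1** *Fix a bias and consider its queries with $\rho(Q)\le r$. The bias is* easy for $r$ *if reducedness can be decided, and a normal form computed, in polynomial time. It is* hard for $r$ *if reducedness is coNP-complete and equivalence is NP-complete. Its* threshold *is the least $r$ for which it is not easy, or $\infty$ if there is none.*

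Easiness passes to smaller $r$, and hardness to larger $r$. Unless P = NP, the two exclude each other. Membership in coNP and NP follows by guessing substitutions, so we will only prove the hardness parts.

## 3 Shapes

The $i$-th *supplier* of an atom $A$ is the atom that outputs the $i$-th input of $A$. The atoms *below* $A$ are its suppliers, their suppliers, and so on.

A *shape* is a finite ordered tree whose nodes are labelled by modes. A node has one child for each input of its mode. The edge to that child names an output position of the child's mode that has the required type. The *shape of an atom* has the mode of the atom at the root, the shapes of its suppliers as subtrees, and the output positions used on the edges. Thus it records how the atom was derived, but not which twins were used. Replacing a subtree of a shape by a shape with the same root label gives a shape again.

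A *homomorphism* $h:Q\to Q'$ is a map on atoms that preserves modes and has the following property: if input $i$ of $A$ is output $j$ of $A'$, then input $i$ of $h(A)$ is output $j$ of $h(A')$. An atom is *terminal* if it supplies no atom and is not the key.

**Lemma 3.1** *$Q\succeq Q'$ iff there is a homomorphism $Q\to Q'$. Homomorphisms preserve shapes. Moreover, the following are equivalent: (i) $Q$ is not reduced; (ii) some homomorphism $Q\to Q$ is not surjective; (iii) $Q\succeq Q\setminus\{A\}$ for a terminal atom $A$.*

**Proof** Each variable is an output at exactly one position of one atom. Hence substitutions with $Q\theta\subseteq Q'$ correspond to homomorphisms, and shapes are preserved by induction along a listing. A subset of $Q$ always subsumes $Q$, so (i) and (ii) are equivalent, and both follow from (iii). The image of a homomorphism contains the key and is closed under suppliers. If it misses some atoms, the last of them in a listing is therefore terminal, which gives (iii). □

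We call the test in (iii) the *deletion test*. The next lemma shows that for bounded $r$ this test is the only obstacle, since ordering the atoms is cheap.

**Lemma 3.2** *For a query with $n$ atoms and at most $r$ repetitions, reducedness and a normal form can be computed with at most $n^2$ deletion tests on such queries and $(r+1)!\,n^{O(1)}$ further steps.*

**Proof** Delete terminal atoms as long as a deletion test succeeds. This never adds repetitions, and it ends in an equivalent reduced query. Equivalent reduced queries are renamings of each other [Plotkin, 1969]: the homomorphisms between them compose to bijections in both directions.

Now rank the members of each twin class. Since $(i+1)!\,(j+1)!\le(i+j+1)!$, there are at most $(r+1)!$ rankings. For each ranking, list the atoms greedily and number the variables in order of appearance. At each step take, among the unlisted atoms whose suppliers are listed, the least by mode, then by the numbers of its inputs, then by rank. The set of resulting lists is invariant under renaming, and each list is a renaming of the reduced query. So the lexicographically least list is a normal form. □

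Two nodes of a shape are *independent* if neither lies in the subtree of the other.

**Definition 3.1** *A mode $g$ is a* pump *if it is the root of a shape in which one subtree of the root contains $g$ and another contains a repeatable mode. A mode is* wide *if it is the root of a shape that contains a pump. A* switch *is a wide repeatable mode.*

*A bias is* entangled *if some shape has two independent nodes labelled by switches. It is* $d$-fold *if some shape has $d$ pairwise independent nodes labelled by the same switch.*

A 3-fold bias is 2-fold, and a 2-fold bias is entangled. Each condition asks whether some shape contains a pattern with a bounded number of labelled nodes. A bottom-up fixed point computation over the modes decides this in polynomial time.

For an example, take a key of type $K$ and the modes
$$b(+K,-X)^*,\quad a(+K,-Y),\quad g(+Y,+X,-Y),\quad c(+Y,-C)^*.$$
Here $g$ is a pump and $c$ is a switch. The following query, written without its key atom, has two repetitions:
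$$\begin{aligned}
&b(K,X_0),\ b(K,X_1),\ a(K,Y),\ g(Y,X_0,Y_0),\ g(Y,X_1,Y_1),\\
&g(Y_0,X_0,Y_{00}),\ g(Y_0,X_1,Y_{01}),\ g(Y_1,X_0,Y_{10}),\ g(Y_1,X_1,Y_{11}),\\
&c(Y_{00},\mathit{False}),\ c(Y_{00},\mathit{True}),\ c(Y_{01},U_1),\ c(Y_{10},U_2),\ c(Y_{11},U_3).
\end{aligned}$$
Mapping both $X_0$ and $X_1$ to $X_0$ sends every $Y_{ij}$ to $Y_{00}$. Each $U_i$ then chooses separately between $\mathit{False}$ and $\mathit{True}$. Longer subscripts give any number of such choices with the same two repetitions.

## 4 Repetitions

We first show that switches are the only source of unboundedly many choices. We then show that choices at independent switches can encode NP-complete problems.

### 4.1 Algorithms

Let $\rho(Q)\le r$. For a shape $s$, let $N(s)$ be the number of atoms of $Q$ with that shape, and let $\rho(s)$ be the number of repetitions among them. A twin class of shape $s$ is determined by its suppliers. So if $s_1,\dots,s_k$ are the subtrees of the root of $s$, then
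$$N(s)\le\rho(s)+\prod_{i=1}^kN(s_i).\tag{1}$$
Call $s$ *critical* if $\rho(s)>0$. A critical shape is *minimal* if none of its proper subtrees is critical. By (1), a shape with no critical subtree has $N(s)\le1$, and a minimal critical shape has $N(s)\le r+1$.

**Lemma 4.1** *There is a constant $e\ge1$, depending only on the bias, such that $N(s)\le(r+1)^e$ whenever the root of $s$ is not wide.*

**Proof** The shape $s$ contains no pump. Call a node *live* if its subtree contains a repeatable mode, and a *fork* if it has at least two live children. A subtree whose root is not live has $N\le1$. The label of a fork cannot occur again below the fork, since it would then be a pump. So a path from the root meets at most $M$ forks, where $M$ is the number of modes.

Let $\alpha\ge 1$ bound the number of inputs of a mode, and put $e_0=1$ and $e_f=\alpha e_{f-1}+1$. We show by induction that $N(s)\le(r+1)^{e_f}$ if every path meets at most $f$ forks. Starting at the root, move to the live child as long as there is exactly one. We stop at a node that is a fork or has no live child. Let $t_1,\dots,t_k$ be the subtrees of its children. The shapes passed on the way are distinct, so (1) gives
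$$N(s)\le r+\prod_iN(t_i).$$
The product is at most $(r+1)^{\alpha e_{f-1}}$ at a fork, and at most 1 otherwise. This proves the claim, and we take $e=e_M$. □

Consider a deletion test $Q\succeq Q'$, where $Q'=Q\setminus\{A_0\}$. Number the members of each twin class of $Q'$ from 0. A homomorphism is described by one *choice* for each atom $A$ of $Q$: the number of $h(A)$ in its twin class. The class itself is determined by the images of the suppliers of $A$.

An arbitrary assignment of choices may fail to give $A$ an image, because a required class is absent or too small. The *constraint of $A$* is that this does not happen. It depends only on the choices at or below $A$, and it can be evaluated in polynomial time. The test succeeds iff all constraints can be satisfied together.

The choice of an atom of shape $s$ lies in $\{0,\dots,\rho(s)\}$, so only critical shapes matter. Call a critical shape, and each atom of that shape, *open* if the shape is not minimal and its root is wide. The root of an open shape is a switch.

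At most $r(r+1)^e$ atoms have a critical shape that is not open. We try all $2^{r^{O(1)}}$ assignments of their choices. For each assignment there remains a *residual problem*, whose unknowns are the choices of the open atoms. If there is an open shape, there is also a minimal critical one, and therefore
$$\sum_{s\text{ open}}\rho(s)\le r-1.\tag{2}$$

**Theorem 4.1**

*(a) Every bias is easy for $r=1$.*

*(b) A bias that is not 3-fold is easy for $r=2$.*

*(c) A bias that is not 2-fold is easy for $r=3$.*

*(d) For a fixed bias that is not entangled, reducedness and a normal form are computable in time $2^{r^{O(1)}}n^{O(1)}$.*

**Proof** By Lemma 3.2 it suffices to solve each residual problem in polynomial time. Distinct atoms of one open shape, lying at or below $A$, occupy independent nodes of the shape of $A$, and these nodes are labelled by the same switch. So if the bias is not $d$-fold, a constraint involves fewer than $d$ atoms of each open shape.

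(a) By (2) there are no open atoms.

(b) By (2) there is at most one open shape, and its atoms have two choices. Each constraint involves at most two of them. The residual problem is an instance of 2-SAT.

(c) Each constraint involves at most one atom of each open shape. If there is at most one open shape, the constraints are unary. Otherwise (2) leaves exactly two open shapes, each with two choices, and we have 2-SAT again.

(d) Call an atom *loose* if it is open or has an open atom below it. The images of all other atoms are already determined, and we check that they exist. At most one input of an atom has a loose supplier, since otherwise its shape would contain two independent switches. The loose atoms therefore form a forest, to which we apply the usual algorithm for acyclic queries [Yannakakis, 1981].

In reverse listing order, compute for each loose $A$ the set $H(A)$ of atoms $A'\in Q'$ such that

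- $A'$ has the shape of $A$;
- where $A$ has a supplier that is not loose, $A'$ has the image of that supplier;
- whenever $A$ is the $i$-th supplier of an atom $B$, the atom $A'$ is the $i$-th supplier of a member of $H(B)$.

The residual problem is solvable iff $H(A)\ne\emptyset$ for every loose $A$ without a loose supplier. □

### 4.2 Lower bounds

**Marked shapes**

A *marked shape* is a shape with a natural number, its *mark*, at every node. Only nodes with repeatable modes may have nonzero marks. We identify a shape with its marking by zeros.

A finite set of marked shapes *generates* a query. Its atoms are the key and the distinct marked subtrees of the generators. Each atom gets new output variables and takes its inputs from its children. Twins differ only in the mark of the root. Hence the number of repetitions is at most the number of atoms with a nonzero root mark.

A homomorphism $h$ between such queries maps the subtree at any position of an atom $t$ to the subtree at the same position of $h(t)$. Conversely, let $\mu$ assign a number to each atom, with $0$ for the key. Define $h_\mu(t)$ by giving each node of $t$ the mark that $\mu$ assigns to the subtree at that node. If $h_\mu$ sends all generators into a generated query $Q'$, then it is a homomorphism into $Q'$.

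**Combs**

Let $c$ be a switch. Take a shape with root $c$ that contains a pump $g$, and cut out the subtree at $g$. This leaves a context $F[\cdot]$, which may consist of the hole alone.

Next take a shape which shows that $g$ is a pump. Cut out the subtree $\gamma$ at the inner $g$ and the subtree $\beta$ at the repeatable mode. This leaves a context $P[\cdot,\cdot]$. We call $\beta$ the *base*, and write $\beta^0,\beta^1$ for $\beta$ with root mark 0 or 1. For a binary word $w$ and a bit $x$, put
$$y(\varepsilon)=\gamma,\qquad y(wx)=P[y(w),\beta^x].$$
The *comb* $z(w,q)$ is $F[y(w)]$ with root mark $q$. Its shape depends only on $k=|w|$, and we denote it by $Z(k)$. The size of $Z(k)$ strictly increases with $k$, and its height is at least $k$ and at most linear in $k$.

The *spine* of a comb is the path from its root to $y(\varepsilon)$. The subtrees that hang off the spine, including those containing the inserted copies of the base, have heights bounded independently of $k$.

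**The reduction**

Suppose a shape has $d\ge2$ pairwise independent nodes labelled by switches. Take the subtree at their lowest common ancestor and cut out the subtrees at these nodes. This leaves a context $E[\cdot,\dots,\cdot]$, in which no child of the root has all $d$ holes in its subtree.

Divide the holes into nonempty groups $1,\dots,S$, called *sorts*, such that holes of one sort had the same switch. Let $\sigma(i)$ be the sort of hole $i$. For each sort $\sigma$, fix combs $z_\sigma$ for its switch, with shapes $Z_\sigma$ and base $\beta_\sigma$. Let $\nu\le S$ be the number of distinct bases.

Give sort $\sigma$ the *values* $0,\dots,\delta_\sigma-1$. Let $R$ be a nonempty set of $d$-tuples whose $i$-th entries are values of sort $\sigma(i)$. An *$R$-instance* is a set of $d$-tuples whose $i$-th entries are values or unknowns of sort $\sigma(i)$, with at least one unknown in each tuple. It is *satisfiable* if the unknowns can be given values so that every tuple lies in $R$.

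**Lemma 4.2** *If satisfiability of $R$-instances is NP-hard, then the bias is hard for*
$$r=\nu+\sum_{\sigma=1}^S(\delta_\sigma-1).$$

**Proof** Given an instance, add all tuples of $R$ and one *fresh tuple* of $d$ distinct new unknowns. Call the result $I$. This does not change satisfiability.

*Construction.* Fix a constant $L$ larger than the heights of the trees $\gamma$, of all subtrees hanging off spines, and of all subtrees of $E$ without holes. Choose lengths $k_\sigma\ge L$, of linear size, such that

- the heights of $Z_1(k_1),\dots,Z_S(k_S)$ strictly increase;
- the unknowns $u$ of sort $\sigma$ can be given distinct words $w_u$ of length $k_\sigma$ with exactly $S+1-\sigma$ ones.

Encode the unknowns $u$ and the values $q$ of sort $\sigma$ by
$$\langle u\rangle=z_\sigma(w_u,0),\qquad\langle q\rangle=z_\sigma(0^{k_\sigma},q).$$
Values of different sorts count as different symbols. All these codes are distinct. Let $Q$ be generated by

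- the tree $E[\langle x_1\rangle,\dots,\langle x_d\rangle]$ for each tuple $(x_1,\dots,x_d)$ of $I$;
- one *pin* for each value $q$ of each sort $\sigma$. The pin is $E$ with $\langle q\rangle$ in one hole of sort $\sigma$ and $Z_{\sigma(i)}(\ell)$ in every other hole $i$. Each pin has its own length $\ell$, taken from the first integers above $\max_\sigma k_\sigma$.

Let $Q_0\subseteq Q$ be generated by the pins and the tuples of $R$. Both queries can be built in polynomial time. The atoms with a nonzero root mark are the $\beta_\sigma^1$ and the codes of nonzero values. So both queries have at most $r$ repetitions.

*Recognizing the generators.* Let the *breadth* of a tree be its number of nodes of height exactly $L$. Every comb placed in a hole has breadth one. Indeed, only its spine can reach height $L$, heights strictly increase up the spine, and the first node to reach $L$ has children of height less than $L$.

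It follows that every generator has breadth $d$. Every proper subtree of a generator has smaller breadth, by the choice of $E$. So the generators are exactly the atoms of breadth $d$. In particular, the generator of the fresh tuple is not in $Q_0$.

Moreover, each pin is the only atom of its shape. It has a comb of length $\ell$ in some hole, and every other generator has a comb of a different length there.

We now prove
$$I\text{ satisfiable}\ \Rightarrow\ Q\sim Q_0\ \Rightarrow\ Q\text{ not reduced}\ \Rightarrow\ I\text{ satisfiable},$$
which gives both hardness claims. The middle implication holds because $Q_0\subsetneq Q$.

*First implication.* Let $f$ be a solution. Put $\mu(\langle u\rangle)=f(u)$ and $\mu(\langle q\rangle)=q$, and let $\mu$ be 0 on all other atoms. We claim that in a generator, the code of an unknown or of a nonzero value occurs only as the whole content of a hole.

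For nonzero values this holds because a node of height at least $L$ with a nonzero mark is always the root of the content of a hole.

For unknowns, call a nonzero mark at height less than $L$ a *low mark*. The code of an unknown of sort $\sigma$ has $S+1-\sigma\ge1$ low marks. The other contents of holes have none, and neither has $E$. Suppose $\langle u\rangle$ occurs in a generator. It has breadth one, so it lies within the content of a hole or contains the content of exactly one hole. In either case that content carries the low marks of $\langle u\rangle$, so it is the code $\langle u'\rangle$ of an unknown. If one of the two codes were a proper subtree of the other, it would have smaller height, hence a smaller sort, hence more low marks than the tree containing it. This is impossible, and the claim follows.

So on a generator, $h_\mu$ erases the low marks, puts $f(u)$ at the root of each content $\langle u\rangle$, and changes nothing else. It fixes the pins and sends the generator of each tuple to the generator of a tuple of $R$. Thus $Q\succeq Q_0$, and $Q\sim Q_0$.

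*Last implication.* Let $h:Q\to Q$ be a homomorphism that is not surjective. It preserves shapes, so it fixes the pins and all atoms below them. In particular it fixes every $\langle q\rangle$ and every $\beta_\sigma^0$. The atom $\beta^1_\sigma$ has the same suppliers as $\beta_\sigma^0$, so its image is $\beta_\sigma^0$ or $\beta^1_\sigma$. In the first case we say that sort $\sigma$ *collapses*.

If no sort collapses, $h$ fixes every member of every twin class with more than one member. An atom whose suppliers are fixed stays in its twin class, so $h$ is then the identity by induction on height. Hence some sort collapses.

The generator of a tuple $(x_1,\dots,x_d)$ of $I$ is mapped to the generator of a tuple $(x'_1,\dots,x'_d)$ of $I$, and $h(\langle x_i\rangle)=\langle x'_i\rangle$. Compare the inserted copies of the base in these two codes.

- If $\sigma(i)$ collapses, the word of $x'_i$ consists of zeros, so $x'_i$ is a value.
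- Otherwise the word is unchanged, so $x'_i=x_i$ when $x_i$ is an unknown.

The image of the fresh tuple therefore contains a value. It is thus another tuple, and contains none of the fresh unknowns. By the second case, all sorts collapse.

Now $h(\langle u\rangle)=\langle f(u)\rangle$ defines a value $f(u)$ for every unknown. Since the codes of values are fixed, $f$ turns each tuple of $I$ into a tuple of $I$ without unknowns. These are the tuples of $R$, so $f$ is a solution. □

**Theorem 4.2** *A 3-fold bias is hard for $r=2$. A 2-fold bias is hard for $r=3$. An entangled bias is hard for $r=6$.*

**Proof** For a 3-fold bias, take three holes of one sort and $R=\{0,1\}^3\setminus\{000,111\}$. This is not-all-equal satisfiability, which is NP-hard [Schaefer, 1978]. Explicitly, the tuple $(u,u,\bar u)$ makes $\bar u$ the negation of $u$. A clause $l_1\lor l_2\lor l_3$ becomes the tuples $(l_1,l_2,v)$ and $(\bar v,l_3,0)$, with $v$ new. Lemma 4.2 gives $r=1+1$.

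For a 2-fold bias, take two holes of one sort with three values, and let $R$ be inequality. This is graph 3-colouring, and $r=1+2$.

For an entangled bias, take two holes of different sorts, each with three values, and let $R$ be inequality. This is precolouring extension in bipartite graphs, which is NP-hard [Kratochvíl, 1993]. For completeness we reduce from 3-colouring, making the vertices unknowns of the first sort. A colour can be forbidden for an unknown by pairing it with that value of the other sort. For each edge $uv$ and each colour $q$, join $u$ to $v$ by a path with three new inner unknowns of alternating sorts. Allow them, in order, the colours $\{q,q+1\}$, $\{q+1,q+2\}$ and $\{q+2,q\}$, modulo 3. The path can be coloured iff $u$ and $v$ do not both have colour $q$. Lemma 4.2 gives $r=\nu+2+2\le6$. □

Theorems 4.1 and 4.2 prove the table in the introduction. In particular they give the following dichotomy.

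**Corollary 4.1** *For every bias obeying rules 1 and 3, either reducedness and equivalence are fixed-parameter tractable in the number of repetitions, or the bias is hard for six repetitions.*

Exhaustive search over the choices decides reducedness for two repetitions in time $2^{O(n)}$. For 3-fold biases this is essentially optimal.

**Corollary 4.2** *Assume the Exponential Time Hypothesis. For a 3-fold bias, neither reducedness nor equivalence of queries with $n$ atoms and at most two repetitions is decidable in time $2^{o(n)}$.*

**Proof** The hypothesis excludes time $2^{o(m)}$ for 3-SAT with $m$ clauses [Impagliazzo *et al.*, 2001]. The reduction above gives $O(m)$ unknowns and tuples, all of one sort. In Lemma 4.2 the exact number of ones in a word served only to compare different sorts. With one sort, any distinct nonzero words will do, so we can take $k_1=\log_2m+O(1)$. These words have $O(m)$ prefixes in total. Each prefix, unknown and tuple contributes $O(1)$ atoms, and the pins contribute $O(k_1)$. Hence $n=O(m)$. □

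## 5 Examples

We apply the results to untyped biases, and then show that typed biases realize every threshold that remains possible.

**Untyped biases**

**Corollary 5.1** *Suppose all variables have one type. If the bias has a mode with at least two inputs and an output, and also has a repeatable mode with an input, then it is hard for $r=2$. Otherwise it is easy for every $r$.*

**Proof** Call the two modes $g$ and $c$; they may coincide. We leave out further inputs, which can be filled by the key. The shape $g(g,c)$ shows that $g$ is a pump, and $c(g)$ shows that $c$ is a switch. The shape $g(g(c,c),c)$ then shows that the bias is 3-fold.

Conversely, a pump has at least two inputs and an output, and a switch is repeatable and has an input. If either kind of mode is missing, there is no switch, and Theorem 4.1(d) applies. □

In particular, the key and the single mode $g(+,+,-)^*$ form a bias that is hard for two repetitions.

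**Typed biases**

Let the key have type $K$, and let
$$\mathcal M=\{\,b(+K,-X)^*,\ a(+K,-Y),\ g(+Y,+X,-Y)\,\}.$$
Let $\mathcal M'$ be a copy of $\mathcal M$ with new predicates $b',a',g'$ and new types $X',Y'$. Write $c_i$ for the mode $c_i(+Y,-C_i)^*$ and $c'$ for $c'(+Y',-C')^*$.

| Bias | Modes |
|---|---|
| $\mathcal B_2$ | $\mathcal M,\ c_1,\ t(+C_1,+C_1,+C_1)$ |
| $\mathcal B_3$ | $\mathcal M,\ c_1,\ t(+C_1,+C_1)$ |
| $\mathcal B_4$ | $\mathcal M,\ c_1,\ c_2,\ c_3,\ t(+C_1,+C_2,+C_3)$ |
| $\mathcal B_5$ | $\mathcal M,\ c_1,\ c_2,\ t(+C_1,+C_2)$ |
| $\mathcal B_6$ | $\mathcal M,\ \mathcal M',\ c_1,\ c',\ t(+C_1,+C')$ |

**Theorem 5.1** *For $j=2,\dots,6$, the bias $\mathcal B_j$ is easy for $j-1$ and hard for $j$.*

**Proof** The switches are the modes $c_i$ and $c'$. So $\mathcal B_2$ is 3-fold, $\mathcal B_3$ is 2-fold but not 3-fold, and $\mathcal B_4$ is not 2-fold. Theorems 4.1 and 4.2 settle $j=2$, $j=3$ and the easy half of $j=4$.

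For the hard half of $j=4$, apply Lemma 4.2 with three sorts of two values each, the common base $b(\mathit{key})$, and $R=\{100,010,001\}$. A tuple with the value 0 in one position forces its other two entries to differ. Two such tuples make unknowns of different sorts equal, by way of a new unknown of the third sort. So $R$-instances express positive one-in-three satisfiability, which is NP-hard [Schaefer, 1978]. This gives $r=1+3$.

The biases $\mathcal B_5$ and $\mathcal B_6$ are entangled. The proof of Theorem 4.2 shows that they are hard for $\nu+4$, where $\nu=1$ and $\nu=2$ respectively.

It remains to solve the residual problems for $\mathcal B_5$ with $r=4$ and for $\mathcal B_6$ with $r=5$. No open atom lies below another, so we know the twin class of $Q'$ that must receive each open atom. We reject if one of these classes is absent, and fix the atoms whose class has one member. The remaining unknowns lie on two sides, one for each input of $t$. Each constraint involves at most one unknown from each side.

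If one side is empty, the constraints are unary. If all receiving classes have two members, we have 2-SAT. So suppose that neither holds.

Both sides then have open shapes. These are not minimal, so $b(\mathit{key})$ is critical, and in $\mathcal B_6$ so is $b'(\mathit{key})$. In both biases this leaves at most three repetitions. Hence all unknowns of one side go to a single class $T$ with two members, and all unknowns of the other side go to a single class $T'$ with three. Every binary constraint is given by the same relation on $T\times T'$, namely that of supplying a common $t$-atom of $Q'$.

Take an unknown $v$ on the side of $T'$. Let $\Lambda\subseteq T'$ be the set that its unary constraints allow, and reject if $\Lambda$ is empty. If some member of $\Lambda$ is related to both members of $T$, then $v$ places no condition on its neighbours. Otherwise $v$ can be given an image iff all its neighbours have the same image and that image is related to a member of $\Lambda$. This condition is a 2-CNF formula. Eliminating each such $v$ separately leaves an instance of 2-SAT. □

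**Corollary 5.2** *If P ≠ NP, the thresholds of biases obeying rules 1 and 3 are exactly $2,3,4,5,6$ and $\infty$.*

## 6 Conclusions and further work

The second restriction of FARMER can always be relaxed by one repetition per query while keeping a polynomial-time normal form. Unless P = NP, it cannot in general be relaxed by two. By Lemma 3.2, a default order is available for any fixed number of repetitions, so the difficulty lies in finding redundant atoms. The mode declarations show whether this difficulty ever arises, and if it does, six repetitions suffice.

Two questions remain. First, for entangled biases that are not 2-fold, we have not given a criterion that separates the thresholds 4, 5 and 6. Second, our lower bounds concern tests on individual queries, such as those that WARMR performs. They do not by themselves bound the total running time of a miner in terms of the size of its output.
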